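\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Quasi-Polynomial Tensor Method for the Ground State Energy of the Attractive Bose--Hubbard Model with Nonpositive Hopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete Gross--Pitaevskii equation is a generalized tensor eigenproblem which approximates the Bose--Hubbard model of $N$ bosons on $n$ sites. In this paper, we treat the $N$-body problem itself, for attractive on-site interactions and nonpositive hopping on an arbitrary weighted graph. For coefficients bounded by one, a deterministic algorithm computes the total ground state energy to additive error $\varepsilon$ in time $\exp(O(\log^{13}(nN/\varepsilon)))$ times a polynomial in the input length. No spectral gap, nondegeneracy or weak coupling is assumed. Hence this case of the Bose--Hubbard Hamiltonian problem, whose complexity was left open by Childs, Gosset and Webb, is not NP-hard unless NP has quasi-polynomial time algorithms. The method lists the nearly optimal vectors of a fourth order tensor pair by an inexact inverse iteration. It then applies the Rayleigh--Ritz procedure to their tensor powers, with polylogarithmically many factors left free.
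\end{abstract}

\section{Introduction}

Sign conditions make many eigenvalue problems tractable. The Noda iteration \cite{Noda} computes the Perron pair of a nonnegative matrix, and it has been carried over to matrix pairs \cite{CVLX}, to nonnegative tensors \cite{LGL}, and, by Ma, Ding and Wei \cite{MDW}, to generalized $\mathcal M$-tensor pairs. A main application in \cite{MDW} is the ground state of a Bose--Einstein condensate.

We first fix the notation. A real tensor of order $N$ and dimension $n$ is a function of $x=(x_1,\ldots,x_N)\in[n]^N$. The space of these tensors is $T_{N,n}$, the subspace of symmetric ones is $\mathbb S$, and $\Sym$ is the orthogonal projector onto $\mathbb S$. For an $n\times n$ matrix $X$, the operator $X_p$ applies $X$ to the $p$th index. We write $\|\cdot\|$ for the 2-norm, $\|v\|_X^2=\ip{v}{Xv}$, and $\preceq$ for the order of quadratic forms. Products, powers, absolute values and inequalities of vectors are entrywise.

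Let $B$ be symmetric with $b_{ij}\le0$ for $i\ne j$. The discrete Gross--Pitaevskii equation is
\begin{equation}\label{eq:GP}
Bu+\alpha u^{3}=\lambda u,\qquad \|u\|=1.
\end{equation}
Ma, Ding and Wei made it homogeneous by means of the identity tensor $\mathcal E$, and obtained a generalized $\mathcal M$-tensor pair when $\alpha$ is positive and large. This leaves two questions. The first is what survives for attractive interactions, $\alpha<0$, where positive solutions are no longer unique. The second is whether tensor eigenvectors can deliver the true ground state energy, of which \eqref{eq:GP} gives only the mean-field approximation. For attractive interactions, that energy is the smallest eigenvalue $E_N$ on $\mathbb S$ of the \emph{Bose--Hubbard matrix}
\begin{equation}\label{eq:H}
(H\psi)(x)=\sum_{p=1}^N(B_p\psi)(x)-\sum_{p<q}U_{x_p}\mathbf 1[x_p=x_q]\,\psi(x),\qquad U_i\ge0.
\end{equation}
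This is a Perron problem of exponential size. Restricting its Rayleigh quotient to the tensors $u^{\otimes N}$ gives \eqref{eq:GP}, with $\alpha_i=-(N-1)U_i$ at site $i$.

Several results are known for problems of this kind. Childs, Gosset and Webb \cite{CGW} proved that the ground state energy problem is QMA-complete for positive hopping and repulsive interactions. They asked for its complexity when the hopping is negative, the interaction is attractive, or both, and noted that for negative hopping it lies in AM by \cite{BDOT}. Bravyi and Gosset \cite{BG} gave a randomized polynomial time algorithm for a family of ferromagnets which includes hard-core, hence repulsive, bosons with unconstrained particle number. Becker, Rouz\'e and Salzmann \cite{BRS} studied quantum algorithms for thermal states of the repulsive model. Bogoliubov theory \cite{LNSS,BPS,BS} expands $E_N$ as $N\to\infty$ for a fixed mean-field problem whose minimizer is nondegenerate, up to symmetries. We know of no earlier subexponential algorithm for \eqref{eq:H} on general graphs at inverse polynomial accuracy.

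In this paper, we prove the following theorem.

\begin{theorem}\label{thm:main}
Let $N\ge2$. Let $\varepsilon\in(0,1)$, $U\in[0,1]^n$ and the symmetric matrix $B\in[-1,1]^{n\times n}$ be rational, with $b_{ij}\le0$ for $i\neq j$. A deterministic algorithm returns a number within $\varepsilon$ of $E_N$, and a nonzero symmetric tensor in factored form whose Rayleigh quotient for $H$ is at most $E_N+\varepsilon$. It uses
\[
\exp\big(O(\log^{13}(nN/\varepsilon))\big)\cdot\mathrm{poly}(\text{input length})
\]
bit operations.
\end{theorem}

The bounds on the sizes of the entries only fix the unit of energy. The error $\varepsilon$ refers to the total energy, not to the energy per particle.

The reason behind the theorem is that a system which has not collapsed to a lower energy satisfies a two-dimensional Sobolev inequality, whatever the graph. Together with the sign condition, this leaves few soft directions around each nearly optimal mean-field state. We deduce that the ground state is close to a sum of quasi-polynomially many tensors $\Sym(y^{\otimes(N-R)}\otimes\zeta)$ with $R$ polylogarithmic.

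Several of our tools come from elsewhere. The proof of Theorem \ref{thm:hardy} adapts the heat trace method of Li and Yau \cite{LY} (see also \cite{FLS}) and the truncation method of \cite{BCLS}. Removing correlations by conditioning is the idea of the information-theoretic de Finetti theorems of Brand\~ao and Harrow \cite{BH}, which Rougerie \cite{Rou} applied to bosonic ground states. Their error is of order $N^{-1/2}$, whereas Theorem \ref{thm:cond} gives the order $N^{-1}$, up to logarithms, which we need. Tensors of the above form are the almost product states of Renner \cite{Ren} and the states with few excitations of \cite{LNSS}. We also use Maurey's sampling argument \cite{Pis}, and the argument of Demko, Moss and Smith \cite{DMS} for inverses of band matrices.

Section 2 develops the theory of the tensor pair attached to \eqref{eq:H}. Section 3 gives the algorithms and their cost, and Section 4 proves their convergence. Section 5 returns to the question of \cite{CGW}.

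\section{Tensor eigenproblem for attractive interactions}

Let $M$ be symmetric positive definite and let $g>0$ be a vector. Put $\|u\|_4=(\sum_ig_iu_i^4)^{1/4}$. Define symmetric fourth order tensors by $\mathcal Au^4=\|u\|_4^4$ and $\mathcal Bu^4=\|u\|^2\|u\|_M^2$, so that $\mathcal B$ is the symmetrization of $\mathcal E\times_1M$. The largest eigenvalue of $(\mathcal A,\mathcal B)$ with a real eigenvector is $\lambda_\infty=\max_{u\neq0}\mathcal Au^4/\mathcal Bu^4$.

The $N$-body counterpart of this pair is the matrix pair $(W,K)$ on $\mathbb S$,
\[
W=\binom N2^{-1}\sum_{p<q}W_{pq},\qquad K=\frac1N\sum_pM_p,
\]
where $W_{pq}$ is multiplication by $g_{x_p}\mathbf 1[x_p=x_q]$. On $\mathbb S$, the forms of $W$ and $K$ agree with those of any single $W_{pq}$ and $M_p$. We work under the following conditions:
\begin{enumerate}[label=(C\arabic*)]
\item $m_{ij}\le0$ for $i\neq j$, and $g>0$.
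\item $W\preceq K$ on $\mathbb S$.
\item $\Xi^{-1}I\preceq M\preceq\Xi I$, $n\le\Xi$ and $2\le N\le\Xi$, for an integer $\Xi\ge16$.
\end{enumerate}
In the application, $M=B-(E_N/N)I$. Unless stated otherwise, (C1)--(C3) are assumed in Sections 2 and 4. We put $\ell=\lceil\log_2\Xi\rceil$. The letters $C$ and $c$ denote large and small positive absolute constants, which may change from line to line.

Testing (C2) on $u^{\otimes N}$ gives
\begin{equation}\label{eq:nash}
d(u):=\|u\|^2\|u\|_M^2-\|u\|_4^4\ge0\qquad(u\in\mathbb R^n).
\end{equation}
We call $u\ne0$ \emph{$\theta$-optimal} if $d(u)\le\theta\|u\|^2\|u\|_M^2$.

\begin{remark}
The uniqueness theorem of \cite{MDW} fails for $(\mathcal A,\mathcal B)$. Take $n=2$, $g=(1,1)^\top$, $m_{11}=m_{22}=1$ and $m_{12}=-1/4$. Then $(1,1)^\top$ is an eigenvector with eigenvalue $2/3$, while $\lambda_\infty\ge1$ has at least two positive eigenvectors which are not proportional.
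\end{remark}

Let $X$ be symmetric positive definite with nonpositive off-diagonal entries. We use the standard facts that $X^{-1}\mathbf 1>0$, that $\|\,|u|\,\|_X\le\|u\|_X$, and that for $h>0$
\begin{equation}\label{eq:edge}
\|hf\|_X^2=\sum_{i<j}|X_{ij}|h_ih_j(f_i-f_j)^2+\sum_ih_i(Xh)_if_i^2 .
\end{equation}

First, we show that the diagonal of the resolvent behaves as it does in two dimensions.

\begin{theorem}\label{thm:hardy}
Let $s>0$ and $G=(M+sI)^{-1}$. Then
\[
\sum_ig_iG_{ii}w_i^2\le\frac{C\ell}{s}\,\|w\|_{M+sI}^2\qquad(w\in\mathbb R^n).
\]
\end{theorem}

\begin{proof}
Put $X=M+sI$. By passing to $|w|$ and by continuity, we may assume $w>0$. Let $h$ minimize $\|h\|_X$ subject to $h\ge w$. Then $Xh\ge0$ and $s\|h\|^2\le\|w\|_X^2$. So it suffices to prove $\sum_ig_ih_i^2G_{ii}\le C\ell\|h\|^2$.

Define measures on $[n]$ by $\nu_i=h_i^2$ and $\sigma_i=g_ih_i^4$, and let $\mathsf E(f)=\|hf\|_X^2$. By \eqref{eq:nash}, $\sigma(f^4)\le\nu(f^2)\mathsf E(f)$. Let $f\ge0$ and $a>0$. By \eqref{eq:edge}, $\mathsf E(\min(f,a))\le\mathsf E(f)$. Applying the previous inequality to $\min(f,a)$, we get
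\[
a^4\sigma\{f\ge a\}\le a\,\nu(f)\mathsf E(f).
\]
Also $a\,\sigma\{f\ge a\}\le\sigma(f)$. Therefore
\begin{equation}\label{eq:nash2}
\sigma(f^2)\le\int_0^\infty2\min\Big(\sigma(f),\frac{\nu(f)\mathsf E(f)}{a^2}\Big)\,da=4\sqrt{\sigma(f)\nu(f)\mathsf E(f)}.
\end{equation}

The matrix $\mathcal L=\diag(h/\sigma)X\diag(h)$ represents $\mathsf E$ in $L^2(\sigma)$. Its off-diagonal entries are nonpositive and $\mathcal L\mathbf 1\ge0$. Hence $p_i(j)=(e^{-t\mathcal L})_{ij}/\sigma_j$ is nonnegative and symmetric in $i,j$, and $\sigma(p_i)\le1$. For $Z(t)=\tr e^{-2t\mathcal L}$ we have
\[
\sum_i\sigma_i\,\sigma(p_i^2)=Z,\qquad\sum_i\sigma_i\,\mathsf E(p_i)=-Z'/2,\qquad\sum_i\sigma_i\,\nu(p_i)\le\|h\|^2 .
\]
By \eqref{eq:nash2} and the Cauchy--Schwarz inequality, $Z^2\le-8\|h\|^2Z'$. Thus $Z(t)\le8\|h\|^2/t$. If $\mu_k$ is the $k$th smallest eigenvalue of $\mathcal L$, the choice $t=1/\mu_k$ gives $1/\mu_k\le8e^2\|h\|^2/k$. Summing over $k\le n$ finishes the proof, because $\tr\mathcal L^{-1}=\sum_ig_ih_i^2G_{ii}$.
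\end{proof}

\begin{corollary}\label{cor:two}
On $T_{2,n}$ we have $W_{12}\preceq L(M_1+M_2)$, where $L=C\ell^2$.
\end{corollary}

\begin{proof}
Let $\chi\in T_{2,n}$ and $s>0$. Since $\chi(i,i)^2\le G_{ii}\|\chi(\cdot,i)\|_{M+sI}^2$, Theorem \ref{thm:hardy} gives
\[
W_{12}\preceq(M+sI)\otimes\diag(g_iG_{ii})\preceq\frac{C\ell}s(M+sI)\otimes(M+sI).
\]
If $\chi$ lies in the spectral subspace of $M_2$ for $[s,2s)$, it follows that $\|\chi\|_{W_{12}}^2\le C\ell\|\chi\|_{M_1+M_2}^2$. By (C3), a general $\chi$ is a sum of $O(\ell)$ such tensors, which are orthogonal for $M_1+M_2$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

We fix this $L\ge1$ from now on. The next two lemmas describe near equality in \eqref{eq:nash}.

\begin{lemma}\label{lem:res}
Let $\|u\|=1$, $\tau=\|u\|_M^2$, $X=M+\tau I$ and $r=Xu-2gu^3$. Then $\|r\|_{X^{-1}}^2\le Cd(u)$. Moreover, $d(u+w)\le C(d(u)+\|w\|_X^2)$ whenever $\|w\|_X^2\le\tau$.
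\end{lemma}

\begin{proof}
By \eqref{eq:nash}, $\|u\|_4\le\tau^{1/4}$, and every $w$ satisfies
\begin{equation}\label{eq:emb}
\|w\|\le\tau^{-1/2}\|w\|_X,\qquad\|w\|_4\le\tau^{-1/4}\|w\|_X .
\end{equation}
Expanding the quartic $d$ and using H\"older's inequality, we get
\[
|d(u+w)-d(u)-2\ip rw|\le C\|w\|_X^2\qquad\text{if }\|w\|_X^2\le\tau .
\]
Since $d(u+w)\ge0$, it follows that $2a\|r\|_{X^{-1}}\le d(u)+Ca^2$ for $0<a\le\sqrt\tau$. Letting $a\to\sqrt{d(u)}$ proves the first claim. The second then follows from the expansion.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\gamma=\sum_aw_a\phi_a\phi_a^\top$, where the $\phi_a$ are orthonormal, $w_a\ge0$ and $\sum_aw_a=1$. Put $Y(\gamma)=\tr M\gamma-\sum_ig_i\gamma_{ii}^2$. Then
\[
\sum_aw_a(1-w_a)\|\phi_a\|_M^2+\sum_aw_a^2\,d(\phi_a)\le\tfrac32Y(\gamma).
\]
The first sum equals $\tr M(\gamma-\gamma^2)$.
\end{lemma}

\begin{proof}
Let $\xi=\sum_a\pm\sqrt{w_a}\phi_a$ with independent uniform signs. Then $\|\xi\|=1$, $\E\|\xi\|_M^2=\tr M\gamma$, and
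\[
\E\|\xi\|_4^4=3\sum_ig_i\gamma_{ii}^2-2\sum_aw_a^2\|\phi_a\|_4^4 .
\]
The claim is a rearrangement of $\E\,d(\xi)\ge0$.
\end{proof}

We also need an estimate for square roots of submartingales.

\begin{lemma}\label{lem:mart}
Let $J_s,\ldots,J_m$ be a submartingale for $(\mathcal F_t)$ with values in $[0,\Xi]$, and let $\eta=\Xi^{-6}$. Then
\[
\sum_{t=s}^{m-1}\E\big(\sqrt{J_{t+1}}-\sqrt{J_t}\big)^2\le C\ell\Big(\E\Var\big(\sqrt{J_m}\mid\mathcal F_s\big)+\E J_m-\E J_s\Big)+2(m-s)\eta .
\]
\end{lemma}

\begin{proof}
Put $V_t=J_t+\eta$ and $\Phi(a)=a\log(a/\eta)$. On $[\eta,\Xi+\eta]$ we have $1\le\Phi'\le C\ell$. On this interval, the remainder $\Psi(a,b)=\Phi(a)-\Phi(b)-\Phi'(b)(a-b)=a\log(a/b)-a+b$ satisfies the elementary bounds
\[
(\sqrt a-\sqrt b)^2\le\Psi(a,b)\le\big(2+|\log(a/b)|\big)(\sqrt a-\sqrt b)^2\le C\ell(\sqrt a-\sqrt b)^2 .
\]
The lower bound and the submartingale property give
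\[
\sum_t\E\big(\sqrt{V_{t+1}}-\sqrt{V_t}\big)^2\le\E\Phi(V_m)-\E\Phi(V_s).
\]
Let $b=\E[\sqrt{V_m}\mid\mathcal F_s]^2$. Since $\Psi(V_s,b)\ge0$, the right side is at most
\[
\E\Psi(V_m,b)+\E\big[\Phi'(b)(V_m-V_s)\big]\le C\ell\Big(\E\Var\big(\sqrt{V_m}\mid\mathcal F_s\big)+\E J_m-\E J_s\Big).
\]
Finally, $\sqrt{V_m}$ is a $1$-Lipschitz function of $\sqrt{J_m}$, and $0\le\sqrt{V_t}-\sqrt{J_t}\le\sqrt\eta$.
\end{proof}

Now we can compare the two pairs. Define on $\mathbb S$ the shifted matrix
\[
S=K+N(K-W)=N\big((1+\tfrac1N)K-W\big)\succeq K .
\]
When the Perron value of $(W,K)$ is one, this is a shift by a factor slightly larger than one, like the safeguarded shift of \cite{MDW}.

Let $k=\lfloor N/2\rfloor$ and let $\varphi\in\mathbb S$ be a unit tensor. For $z\in[n]^k$ put $\pi(z)=\|\varphi(z,\cdot)\|^2$. If $\pi(z)>0$, let $\varphi_z=\varphi(z,\cdot)/\sqrt{\pi(z)}$ be the normalized slice, and let $\gamma_z(i,j)=\ip{\varphi_z(\cdot,i)}{\varphi_z(\cdot,j)}$ be the Gram matrix of its last index. Slices with $\pi(z)=0$ are ignored.

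\begin{theorem}\label{thm:cond}
Every unit tensor $\varphi\in\mathbb S$ satisfies
\[
\sum_z\pi(z)Y(\gamma_z)\le\frac{C\ell^3}N\|\varphi\|_S^2 .
\]
\end{theorem}

\begin{proof}
Write $\kappa=\|\varphi\|_K^2$ and $D=\|\varphi\|_S^2$. Then $\Xi^{-1}\le\kappa\le D$ and $0\le\kappa-\|\varphi\|_W^2\le D/N$. Draw $x$ with law $\varphi^2$, and let $\mathcal F_t$ be generated by $x_1,\ldots,x_t$. For $t\le N-1$, let $\rho_t\in\mathbb R^n$ be the law of $x_N$ given $\mathcal F_t$. This is a martingale. Put
\[
u_t=\sqrt{\rho_t},\qquad v=u_{N-1},\qquad Y_t=\kappa-\E\|u_t\|_4^4,\qquad q_t=\E\|u_{t+1}-u_t\|_M^2 .
\]
The sum to be bounded is $Y_k$. By Jensen's inequality, $Y_t$ is nonincreasing. Also
\[
\E\|v\|_4^4\le\E\|v\|_M^2=\|\,|\varphi|\,\|_{M_N}^2\le\kappa,
\]
so $Y_t\ge0$.

\emph{Step 1.} Let $t\le N-2$. Given $\mathcal F_t$, let $\omega\in T_{2,n}$ be the entrywise square root of the law of $(x_N,x_{t+1})$. By exchangeability, $\chi=\omega-u_t\otimes u_t$ is symmetric. Its $j$th column is $u_t(j)(u_{t+1}-u_t)$, with $u_{t+1}$ evaluated at $x_{t+1}=j$. Hence $\E\|\chi\|_{M_1+M_2}^2=2q_t$. Moreover, $\E\|\omega\|_{W_{12}}^2=\|\varphi\|_W^2$. Corollary \ref{cor:two} and the triangle inequality give
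\[
\|\varphi\|_W-\sqrt{\kappa-Y_t}\le\sqrt{2Lq_t}.
\]
Both terms on the left are at most $\sqrt D$. Multiplying by their sum, we obtain
\begin{equation}\label{eq:step1}
Y_t\le D/N+\sqrt{8LDq_t}.
\end{equation}

\emph{Step 2.} We claim that
\begin{equation}\label{eq:step2}
\sum_{t=s}^{N-2}q_t\le C\ell\,Y_s+D/N .
\end{equation}
By \eqref{eq:edge} with $h=M^{-1}\mathbf 1$, we can write $\|u\|_M^2=\sum_el_e(u)^2$ with at most $n^2$ linear forms $l_e(u)=au_i-bu_j$, where $a,b\ge0$. The function
\[
(P,Q)\mapsto(\sqrt P-\sqrt Q)_+^2=\sup_{0<\beta\le1}\big((1-\beta)P+(1-1/\beta)Q\big)
\]
is convex. Thus the squares of the positive and negative parts of $l_e(u_t)$ are submartingales with values in $[0,\Xi]$. Apply Lemma \ref{lem:mart} to each of them and add, using
\[
\tfrac12(a-b)^2\le(a_+-b_+)^2+(a_--b_-)^2\le(a-b)^2\qquad(a,b\in\mathbb R).
\]
If $v'$ is an independent copy of $v$ given $\mathcal F_s$, the result is
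\[
\sum_{t=s}^{N-2}q_t\le C\ell\Big(\E\|v-v'\|_M^2+\E\|v\|_M^2-\E\|u_s\|_M^2\Big)+8n^2N\Xi^{-6}.
\]
The last term is at most $\Xi^{-2}\le D/N$. By \eqref{eq:nash}, $\E\|v\|_M^2-\E\|u_s\|_M^2\le Y_s$.

For the remaining term, condition on $\mathcal F_s$ and let $\gamma=\E[vv^\top]$, whose diagonal is $\rho_s$. With $\beta=\ip v{v'}\in[0,1]$,
\[
2\tr M(\gamma-\gamma^2)=\E\big[\beta\|v-v'\|_M^2+(1-\beta)(\|v\|_M^2+\|v'\|_M^2)\big]\ge\tfrac12\E\|v-v'\|_M^2 .
\]
Apply Lemma \ref{lem:sign} and average over $\mathcal F_s$. Since the average of $Y(\gamma)$ is at most $Y_s$, we get $\E\|v-v'\|_M^2\le6Y_s$. This proves \eqref{eq:step2}.

\emph{Step 3.} Let $2\le2s\le N-1$. By \eqref{eq:step2}, some $t\in[s,2s)$ has $q_t\le(C\ell Y_s+D/N)/s$. Put $a_s=sY_s/D$. From $Y_{2s}\le Y_t$ and \eqref{eq:step1},
\[
a_{2s}\le1+2\sqrt{8L(C\ell a_s+1)} .
\]
As $a_1\le1$, induction gives $a_s\le CL\ell$ for every power of two $s\le N-1$. Take $s\in(k/2,k]$ and use $Y_k\le Y_s$.
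\end{proof}

This has a consequence for the tensor pair itself. For comparison, the general finite de Finetti theorem \cite{CKMR} has an error of order $n/N$.

\begin{corollary}
Assume only (C1) and (C3), and let $\lambda_N$ be the largest eigenvalue of $(W,K)$ on $\mathbb S$. Then $(1-C\ell^3/N)\lambda_N\le\lambda_\infty\le\lambda_N$.
\end{corollary}

\begin{proof}
Scale $g$ so that $\lambda_N=1$. Then (C2) holds and $\lambda_\infty\le1$. In the preceding proof let $\varphi$ be an eigenvector for $\lambda_N$, so that $D=\kappa$. Since $\|u_t\|_M^2$ is a submartingale,
\[
(1-C\ell^3/N)\kappa\le\E\|u_k\|_4^4\le\lambda_\infty\E\|u_k\|_M^2\le\lambda_\infty\kappa.\qedhere
\]
\end{proof}

\section{Inverse iteration for the many-body eigenproblem}

Let $B,U,N,\varepsilon$ be as in Theorem \ref{thm:main}. Let $H'$ be the matrix \eqref{eq:H} with $U_i'=U_i+\varepsilon/(2N^2)$ in place of $U_i$, and let $E'$ be its smallest eigenvalue on $\mathbb S$. Then $\|H-H'\|\le\varepsilon/4$. Put
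\begin{equation}\label{eq:data}
g=\tfrac{N-1}2U',\qquad\Xi=\lceil8nN/\varepsilon\rceil,\qquad\mu=-E'/N,\qquad M=B+\mu I .
\end{equation}
Condition (C1) is clear, and (C2) holds because $N(K-W)=H'-E'$. For a unit vector $u$, testing (C2) on $u^{\otimes N}$ gives $u^\top Mu\ge\min_ig_i/n\ge\Xi^{-1}$. Since also $|\mu|\le n+N$, condition (C3) holds. The algorithms know $B$, $g$ and $\Xi$, but not $\mu$.

They involve absolute integer constants $C_0,C_1,C_2$, chosen sufficiently large in this order. Once $C_0$ has been fixed in Theorem \ref{thm:net}, the constants $C$ and $c$ may depend on it. They never depend on $C_1$ or $C_2$.

\subsection{Sparse Inexact Inverse Iteration (SIII)}

By Lemma \ref{lem:res}, a nearly optimal unit vector nearly solves $(B+sI)u=2gu^3$ for some shift $s$. Inverse iteration for this equation need not converge to it. The inexact iteration of \cite{MDW} allows a residual $f$ on the right-hand side. We use the residual to steer the iteration, and we try all sparse residuals on the grid
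\[
\Gamma=\{j\delta:j\in\mathbb Z,\ |j|\le\delta^{-2}\},\qquad\delta=\Xi^{-C_0}.
\]

\begin{algorithm}[htb]
\caption{Sparse Inexact Inverse Iteration (SIII)}\label{alg:net}
\begin{algorithmic}[1]
\For{all $s\in\Gamma$ such that $B+sI$ is nonsingular}
\For{all $f_1,\ldots,f_\ell\in\Gamma^n$, each with at most $C_0\ell$ nonzero entries}
\State Set $y_0=0$
\State Solve $(B+sI)y_j=2gy_{j-1}^3+f_j$ for $j=1,\ldots,\ell$
\State If $y_\ell\ne0$, add it to the list $\Y$
\EndFor
\EndFor
\State Output: $\Y$
\end{algorithmic}
\end{algorithm}

\subsection{Tensor Rayleigh--Ritz method (TRR)}

For $y\neq0$ and $0\le R\le N$, define
\[
\F_R(y)=\{\Sym(y^{\otimes(N-R)}\otimes\zeta):\zeta\in T_{R,n}\}.
\]
Let $Q^y$ be the orthogonal projector onto $y^\perp$, and let $\mathcal N_y=\sum_pQ^y_p$. Then $\F_R(y)$ is the spectral subspace of $\mathcal N_y$ in $\mathbb S$ for the eigenvalues $0,\ldots,R$. The matrix $K$ maps $\F_R(y)$ into $\F_{R+1}(y)$, and $W$ maps it into $\F_{R+2}(y)$.

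\begin{algorithm}[htb]
\caption{Tensor Rayleigh--Ritz method (TRR)}\label{alg:ritz}
\begin{algorithmic}[1]
\If{$N\le C_2\ell^{12}$}
\State Set $\mathbb V=\mathbb S$
\Else
\State Compute $\Y$ by Algorithm \ref{alg:net}
\State Set $R=C_1\ell^{10}$ and $\mathbb V=\sum_{y\in\Y}\F_R(y)$
\EndIf
\State By bisection, find $\widetilde E$ exceeding the smallest Ritz value of $H'$ on $\mathbb V$ by at most $\varepsilon/4$
\State Output: $\widetilde E$, and $\widetilde\psi\in\mathbb V$ with $\ip{\widetilde\psi}{H'\widetilde\psi}<\widetilde E\|\widetilde\psi\|^2$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

All computations are exact and rational. Algorithm \ref{alg:net} makes $O(\ell^2)$ choices, each among $\Xi^{O(1)}$ possibilities, so
\begin{equation}\label{eq:size}
|\Y|\le e^{C\ell^3}.
\end{equation}
With a common denominator, one step triples the bit length and adds a polynomial amount. The vectors in $\Y$ therefore have bit length polynomial in $\Xi$ and the input length.

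If $N\le C_2\ell^{12}$, the matrix $H'$ has order $n^N=e^{O(\ell^{13})}$. Otherwise, $\mathbb V$ is spanned by the $|\Y|n^R=e^{O(\ell^{11})}$ tensors $\Sym(y^{\otimes(N-R)}\otimes e_{i_1}\otimes\cdots\otimes e_{i_R})$. The matrix $H'$ maps each of them to a sum of at most $nN^2$ symmetrized products, each with at most $R+2$ factors different from $y$. The inner product of two symmetrized products is $1/N!$ times the permanent of the matrix of inner products of their factors. In that matrix, all but $R+2$ rows are equal, and so are all but $R+2$ columns. Enumerating the partners of the exceptional rows and columns evaluates the permanent in $N^{O(R)}$ operations.

Let $\widehat H$ and $\widehat I$ be the matrices of the forms of $H'$ and of the identity on the spanning set. The smallest Ritz value is the largest $t$ with $\widehat H-t\widehat I\succeq0$, even if $\widehat I$ is singular. Symmetric Gaussian elimination tests this in polynomial time, and returns a violating vector if the test fails. Thus Algorithm \ref{alg:ritz} has the cost stated in Theorem \ref{thm:main}.

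\section{Convergence analysis}

In this section $M$, $g$ and $\Xi$ are given by \eqref{eq:data}.

\subsection{The convergence of SIII}

\begin{theorem}\label{thm:net}
Let $\Xi^{-1}\le\theta\le c$, and let $u$ be a $\theta$-optimal unit vector. Then $\Y$ contains a $C\theta$-optimal vector $y$ with $\big\|\,y/\|y\|-u\big\|\le C\sqrt\theta$.
\end{theorem}

\begin{proof}
Let $\tau=\|u\|_M^2$. Choose $s\in\Gamma$ such that $B+sI=M+\tau'I$ with $\tau\le\tau'\le\tau+\delta$. Write $G=(M+\tau'I)^{-1}$ and $\|\cdot\|_*=\|\cdot\|_{G^{-1}}$. Since $\delta\le\sqrt\theta\,\tau$, Lemma \ref{lem:res} shows that $r=G^{-1}u-2gu^3$ satisfies $\|r\|_G\le C\sqrt{\theta\tau}$.

Suppose $\|u-y_{j-1}\|_*\le2\sqrt\tau$, which is true for $y_0=0$. With $b=2g(u^3-y_{j-1}^3)$, we have $u-y_j=G(r+b-f_j)$. Hence
\[
\|u-y_j\|_*\le\|r\|_G+\|b-f_j\|_G .
\]
Let $v=|u|+|y_{j-1}|$. Then $\|v\|_*\le C\sqrt\tau$ and $|b|\le2g|u-y_{j-1}|v^2$. By H\"older's inequality, \eqref{eq:emb} and Theorem \ref{thm:hardy},
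\[
\Sigma:=\sum_i|b_i|\sqrt{G_{ii}}\le2\|u-y_{j-1}\|_4\|v\|_4\Big(\sum_ig_iG_{ii}v_i^2\Big)^{1/2}\le C\sqrt\ell\,\|u-y_{j-1}\|_* .
\]
If $b=0$, take $f=0$. Otherwise draw $i$ with probability $|b_i|\sqrt{G_{ii}}/\Sigma$. The vector $\Sigma\operatorname{sign}(b_i)e_i/\sqrt{G_{ii}}$ has mean $b$ and $G$-norm $\Sigma$. The average $f$ of $C_0\ell$ independent copies satisfies $\E\|b-f\|_G^2\le\Sigma^2/(C_0\ell)$. For large $C_0$, some outcome therefore has $\|b-f\|_G\le\frac12\|u-y_{j-1}\|_*$.

The entries of $f$ are at most $C\sqrt\ell\,\Xi\le\delta^{-1}$ in size. Rounding them to $\Gamma$ changes $f$ by at most $\delta\Xi\le\sqrt{\theta\tau}$ in the $G$-norm. Thus some admissible $f_j$ gives
\[
\|u-y_j\|_*\le\tfrac12\|u-y_{j-1}\|_*+C\sqrt{\theta\tau}.
\]
As $\theta\le c$, the induction continues, and $\|u-y_\ell\|_*\le C\sqrt{\theta\tau}$. Both claims now follow from \eqref{eq:emb} and Lemma \ref{lem:res}.
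\end{proof}

\subsection{The convergence of TRR}

Suppose that $N>C_2\ell^{12}$ and $R=C_1\ell^{10}$. By the choice of $C_2$, the ratio $LR/N$ is as small a constant as we wish. Let $\Y_*$ be the set of $(R/N)$-optimal vectors in $\Y$.

We first obtain an approximation with relative error one half.

\begin{lemma}\label{lem:half}
There is an integer $R_0\le C\ell^3$ such that every $\varphi\in\mathbb S$ admits a decomposition
\[
K\varphi=\sum_{y\in\Y_*}b_y+e,\qquad b_y\in\F_{R_0}(y),\quad\|b_y\|\le\Xi\|\varphi\|,\quad\|e\|_{K^{-1}}\le\tfrac12\|\varphi\|_S .
\]
\end{lemma}

\begin{proof}
Assume $\|\varphi\|=1$, and put $D=\|\varphi\|_S^2$ and $\tau_z=\tr M\gamma_z$. Then $\sum_z\pi(z)\tau_z\le D$. Call $z$ \emph{good} if $Y(\gamma_z)\le\theta\tau_z$. By Theorem \ref{thm:cond}, we can choose $\theta=C\ell^3/N$ so that
\begin{equation}\label{eq:bad}
\sum_{z\text{ not good}}\pi(z)\tau_z\le D/32 .
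\end{equation}

Let $z$ be good, and write $\gamma_z=\sum_aw_a\phi_a\phi_a^\top$ with $w_1$ the largest eigenvalue. Put $u=\phi_1$. Since $w_a\le1/2$ for $a\ge2$, Lemma \ref{lem:sign} gives $\sum_{a\ge2}w_a\|\phi_a\|_M^2\le3\theta\tau_z$. Hence $\tau_z/2\le w_1\|u\|_M^2\le\tau_z$. The same lemma now gives $1-w_1\le3\theta$ and $d(u)\le6\theta\tau_z$. So $u$ is $12\theta$-optimal. Theorem \ref{thm:net} supplies a vector $y=y(z)$, which lies in $\Y_*$ if $C_1$ is large.

We have $Q^y\preceq2Q^u+C\theta I$ and $M\preceq2\|u\|_M^2I+2Q^uMQ^u$. For $k<p<N$, it follows that
\[
\ip{\varphi_z}{M_NQ^y_p\varphi_z}\le C\theta\tau_z+4\|u\|_M^2(1-w_1)+4\sum_{a\ge2}w_a\|\phi_a\|_M^2\le C\theta\tau_z .
\]
Let $\Pi_y$ be the spectral projector of $\sum_{k<p<N}Q_p^y$ for $[0,r]$. It commutes with $M_N$. By Markov's inequality, a suitable $r=CN\theta$ gives
\begin{equation}\label{eq:good}
\ip{\varphi_z}{M_N(I-\Pi_y)\varphi_z}\le\tau_z/32 .
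\end{equation}

Let $I_y$ be multiplication by the indicator that $z=(x_1,\ldots,x_k)$ is good and $y(z)=y$. Then $\Lambda=I-\sum_y\Pi_yI_y$ is an orthogonal projector commuting with $M_N$. By \eqref{eq:bad} and \eqref{eq:good}, $\|\Lambda\varphi\|_{M_N}^2\le D/16$. Now
\[
K\varphi=\Sym M_N\varphi=\sum_y\Sym\Pi_yI_yM_N\varphi+\Sym M_N\Lambda\varphi .
\]
For $\xi\in\mathbb S$ we have $|\ip\xi{M_N\Lambda\varphi}|\le\|\xi\|_K\sqrt D/4$. So the last term has $K^{-1}$-norm at most $\sqrt D/4$.

It remains to truncate the other terms. Let $R_0\ge6r$, and let $\xi\in\mathbb S$ be a unit tensor orthogonal to $\F_{R_0}(y)$. The numbers $\|\prod_{p\in A}Q^y_p\prod_{p\notin A}(I-Q_p^y)\xi\|^2$ define a random subset $A\subseteq[N]$. Its size $t$ exceeds $R_0$, and given $t$ it is uniform, by symmetry. The number of its elements in $(k,N)$ has mean at least $t/3$, and $\|\Pi_y\xi\|^2$ is the probability that this number is at most $r$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, the number falls below its mean by $a$ or more with probability at most $e^{-2a^2/t}$. Hence $\|\Pi_y\xi\|^2\le e^{-R_0/18}$.

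Let $b_y$ be the orthogonal projection of $\Sym\Pi_yI_yM_N\varphi$ onto $\F_{R_0}(y)$. Then $\|b_y\|\le\Xi$. By duality, the discarded parts have total $K^{-1}$-norm at most $|\Y|\,\Xi^{3/2}e^{-R_0/36}$. By \eqref{eq:size}, a suitable $R_0\le C\ell^3$ makes this at most $\Xi^{-1/2}/4\le\sqrt D/4$.
\end{proof}

Next, we show that $S$ has a good block diagonal preconditioner near each center. No nondegeneracy of the center is needed.

\begin{lemma}\label{lem:local}
Let $y$ be an $(R/N)$-optimal unit vector, $\tau=\|y\|_M^2$ and $Q=Q^y$. Put $\Omega=\sum_p(QMQ)_p+LR\tau I$. Then
\[
\frac c{LR}\|\varphi\|_\Omega^2\le\|\varphi\|_S^2\le C\|\varphi\|_\Omega^2\qquad(\varphi\in\F_R(y)).
\]
\end{lemma}

\begin{proof}
Assume $\|\varphi\|=1$. Put $P=I-Q$, $\beta=R/N$ and $\omega=\|Q_1\varphi\|_{M_1}^2$. Then $\|\varphi\|_\Omega^2=N\omega+LR\tau$. By symmetry and $\mathcal N_y\le R$,
\[
\|Q_1\varphi\|^2\le\beta,\qquad\|Q_1Q_2\varphi\|_{M_1}^2\le\frac R{N-1}\,\omega\le2\beta\omega .
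\]
Split $\varphi$ into $\varphi_0=P_1P_2\varphi$, $\varphi_1=(Q_1P_2+P_1Q_2)\varphi$ and $\varphi_2=Q_1Q_2\varphi$. Write
\[
\varphi_0=y\otimes y\otimes\zeta,\qquad Q_1P_2\varphi=\sum_aw_a\otimes y\otimes\zeta_a,\qquad w=\sum_a\ip\zeta{\zeta_a}w_a,
\]
with orthonormal $\zeta_a$. Then $\sum_a\|w_a\|^2\le\beta$ and $\sum_a\|w_a\|_M^2\le\omega$. Hence $\|w\|^2\le\beta$ and $\|w\|_M^2\le\omega$. Also $w\perp y$.

For the form of $K$, we have
\begin{align*}
\|\varphi\|_K^2&=\tau\|P_1\varphi\|^2+\omega+2\ip{My}w+2\ip{P_1Q_2\varphi}{M_1\varphi_2}\\
&=\tau+\omega+2\ip{My}w+O\big(\beta\tau+\sqrt{\beta\tau\omega}\big).
\end{align*}
For the form of $W$, the near optimality of $y$, \eqref{eq:nash} and Corollary \ref{cor:two} give
\begin{gather*}
\|\varphi_0\|_{W_{12}}^2=\tau+O(\beta\tau),\qquad\ip{\varphi_0}{W_{12}\varphi_1}=2\ip{gy^3}w,\\
\|\varphi_1\|_{W_{12}}^2\le4\|y\|_4^2\sum_a\|w_a\|_4^2\le4\sqrt{\beta\tau\omega},\qquad\|\varphi_2\|_{W_{12}}^2\le4L\beta\omega .
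\end{gather*}
Bounding the other two cross terms by the Cauchy--Schwarz inequality, we get
\[
\|\varphi\|_W^2=\tau+4\ip{gy^3}w+O\big(\beta\tau+\sqrt{L\beta\tau\omega}+L\beta\omega\big).
\]
Since $w\perp y$, Lemma \ref{lem:res} gives $|\ip{My-2gy^3}w|\le C\sqrt{\beta\tau(\omega+\beta\tau)}$. As $L\beta$ is small, we conclude that
\begin{equation}\label{eq:local}
\big|\,\|\varphi\|_K^2-\|\varphi\|_W^2-\omega\,\big|\le\omega/2+CL\beta\tau .
\end{equation}

The upper bound follows from \eqref{eq:local} and $\|\varphi\|_K^2\le2\tau+2\omega$. For the lower bound, we first check that $\|\varphi\|_S^2\ge\tau/4$. If $\omega\le\tau/16$, then $\|\varphi\|_K\ge\sqrt{(1-\beta)\tau}-\sqrt\omega\ge\sqrt\tau/2$. Otherwise \eqref{eq:local} gives $\|\varphi\|_S^2\ge N\tau/64$. Using \eqref{eq:local} once more,
\[
\|\varphi\|_\Omega^2\le2\|\varphi\|_S^2+CLR\tau\le CLR\|\varphi\|_S^2.\qedhere
\]
\end{proof}

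\begin{lemma}\label{lem:band}
Let $y\in\Y_*$ and $b\in\F_r(y)$, and suppose $r+2m+2\le R$. Then some $\varphi\in\F_{r+2m}(y)$ satisfies
\[
\|\varphi-S^{-1}b\|\le\Xi^3\exp\big(-cm/\sqrt{LR}\big)\|b\| .
\]
\end{lemma}

\begin{proof}
Normalize $y$, and let $S_R$ be the compression of $S$ to $\F_R(y)$. The operator $\Omega$ preserves each $\F_j(y)$. By Lemma \ref{lem:local}, the spectrum of $X=\Omega^{-1/2}S_R\Omega^{-1/2}$ lies in $[c/(LR),C]$. A scaled Chebyshev polynomial gives a polynomial $p$ of degree at most $m$ with $|1-tp(t)|\le2\exp(-cm/\sqrt{LR})$ on this interval.

Put $\varphi=\Omega^{-1/2}p(X)\Omega^{-1/2}b$. Each factor $X$ raises the index of $\F_j(y)$ by at most two. So $\varphi\in\F_{r+2m}(y)$, and therefore $S\varphi=S_R\varphi$. Hence
\[
b-S\varphi=\Omega^{1/2}\big(I-Xp(X)\big)\Omega^{-1/2}b .
\]
The condition number of $\Omega$ is at most $2\Xi^3$, and $\|S^{-1}\|\le\Xi$. The claim follows.
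\end{proof}

The ground state is fixed by a step of shifted inverse iteration. This allows us to apply Lemma \ref{lem:half} repeatedly to its own error.

\begin{theorem}\label{thm:rank}
Every unit tensor $\psi\in\mathbb S$ with $H'\psi=E'\psi$ lies within distance $\Xi^{-3}$ of $\sum_{y\in\Y}\F_R(y)$.
\end{theorem}

\begin{proof}
Let $\Theta=KS^{-1}$ and $e_0=K\psi$. Since $S\psi=K\psi$, we have $\Theta e_0=e_0$ and $\psi=S^{-1}e_0$. Since $S\succeq K\succeq\Xi^{-1}I$, every $e\in\mathbb S$ satisfies
\[
\Xi^{-1/2}\|S^{-1}e\|\le\|S^{-1}e\|_S\le\|e\|_{K^{-1}} .
\]
Apply Lemma \ref{lem:half} to $\varphi=S^{-1}e_{j-1}$ for $j=1,\ldots,J$, where $J=5\ell$. As $\|e_0\|_{K^{-1}}\le\sqrt\Xi$, this gives
\[
\Theta e_{j-1}=\sum_{y\in\Y_*}b_{j,y}+e_j,\qquad b_{j,y}\in\F_{R_0}(y),\quad\|b_{j,y}\|\le\Xi^2,\quad\|e_j\|_{K^{-1}}\le2^{-j}\sqrt\Xi .
\]
Therefore
\[
\psi=S^{-1}\Theta^Je_0=\sum_{j=1}^J\sum_{y\in\Y_*}S^{-1}(KS^{-1})^{J-j}b_{j,y}+S^{-1}e_J ,
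\]
and the last term has norm at most $2^{-J}\Xi\le\Xi^{-4}$.

Each of the other terms contains at most $J$ factors $S^{-1}$. Replace them one after another by the approximation of Lemma \ref{lem:band}, with $m=\lfloor R/(8J)\rfloor$. For large $C_1$ we have $R_0+J(2m+1)+2\le R$. So the lemma applies at each step, and the result lies in $\F_R(y)$. Moreover,
\[
m/\sqrt{LR}\ge c\sqrt R/\ell^2=c\sqrt{C_1}\,\ell^3 .
\]
Since $\|K\|,\|S^{-1}\|\le\Xi$, the errors are amplified by at most $\Xi^{CJ}\le e^{C\ell^2}$. By \eqref{eq:size}, their total is at most $\exp(C\ell^3-c\sqrt{C_1}\,\ell^3)$. This is below $\Xi^{-4}$ for large $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The cost was bounded in Section 3.3. We claim that the smallest Ritz value lies in $[E',E'+\varepsilon/4]$. This is clear if $\mathbb V=\mathbb S$. Otherwise, Theorem \ref{thm:rank} gives $\varphi\in\mathbb V$ with $\|\varphi-\psi\|\le\Xi^{-3}$. Since $0\preceq H'-E'\preceq NK$ on $\mathbb S$,
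\[
\ip\varphi{(H'-E')\varphi}=\ip{\varphi-\psi}{(H'-E')(\varphi-\psi)}\le N\Xi\cdot\Xi^{-6}\le\tfrac\varepsilon4\|\varphi\|^2 .
\]
This proves the claim. Thus $E'\le\widetilde E\le E'+\varepsilon/2$, and both assertions follow from $\|H-H'\|\le\varepsilon/4$.
\end{proof}

\section{Application to the Bose--Hubbard Hamiltonian problem}

Fix rational constants $t_{\rm hop}$ and $J_{\rm int}$. For a graph with adjacency matrix $A$, possibly with loops, Childs, Gosset and Webb \cite{CGW} consider
\[
t_{\rm hop}\sum_{i,j}A_{ij}a_i^\dagger a_j+J_{\rm int}\sum_in_i(n_i-1),
\]
where $a_i^\dagger$ creates a boson at vertex $i$ and $n_i=a_i^\dagger a_i$. An instance of their problem consists of the graph, a threshold $E$, and the integers $N$ and $1/\varepsilon$ in unary. One must decide whether the $N$-particle ground state energy is at most $E$ or at least $E+\varepsilon$, given that one of these holds.

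\begin{corollary}
If $t_{\rm hop}<0$ and $J_{\rm int}<0$, instances of length $m$ can be decided deterministically in time $\exp(O(\log^{13}m))$. Consequently, this case is not NP-hard, AM-hard or QMA-hard under deterministic polynomial time reductions, unless every problem in NP can be solved in quasi-polynomial time.
\end{corollary}

\begin{proof}
The case $N=1$ is an $n\times n$ eigenproblem. For $N\ge2$, the Hamiltonian is \eqref{eq:H} with $B=t_{\rm hop}A$ and $U_i=2|J_{\rm int}|$. Rescale it by a constant and apply Theorem \ref{thm:main} to obtain the energy within $\varepsilon/3$. The last statement follows because AM and QMA contain NP.
\end{proof}

\section{Conclusions}

For attractive interactions, the tensor pair of the Gross--Pitaevskii equation can have many positive eigenvectors. We have shown that, when the hopping is nonpositive, its nearly optimal vectors can still be listed approximately, and that they yield the many-body ground state energy to inverse polynomial accuracy in quasi-polynomial time. The exponent 13 has not been optimized. The algorithms are not practical as stated, and we report no experiments. We have not obtained polynomial time, which remains open. The sign of the hopping is used in Theorems \ref{thm:hardy} and \ref{thm:cond}, and our proof says nothing about positive hopping or about interactions of mixed signs.

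\end{document}
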